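# An Exact Condition for the Q-Superlinear Convergence of Self-Scaling Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-scaling quasi-Newton method multiplies its inverse Hessian approximation by a factor $\gamma_i>0$ before each update. Schnabel showed in 1978 that the self-scaling BFGS method converges Q-superlinearly to a nondegenerate minimizer if $\sum|\gamma_i-1|$ is suitably bounded, and he gave a much weaker necessary condition. We close this gap. In two or more variables, a given sequence of factors yields Q-superlinear convergence on all problems of his class if and only if $\prod\gamma_i$ converges to a positive finite limit. This holds locally for unit steps with every update between BFGS and DFP. It holds globally for Wolfe line searches on convex functions, with updates bounded away from DFP.

If the partial products have positive upper and lower limits with ratio $\rho<2$, the worst local Q-factor for unit steps, in the norm of the Hessian, is exactly $\rho-1$. If $\gamma_i\to1$ and the partial products stay between positive constants without converging, then Q-superlinear convergence with unit steps fails, from suitable starting data, on every $C^3$ function of the class whose third derivative at the minimizer is nonzero.

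## 1. Introduction

We consider the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

and quasi-Newton iterations

$$x_{i+1}=x_i-\lambda_iH_ig_i,\qquad g_i=\nabla f(x_i), \tag{1.2}$$

in which $H_i=B_i^{-1}$ is symmetric positive definite. Write $s_i=x_{i+1}-x_i$ and $y_i=g_{i+1}-g_i$. The self-scaling methods of Oren and Luenberger [11] replace $H_i$ by $\gamma_iH_i$, with $\gamma_i>0$, and then apply an update from the convex Broyden class. With $\phi_i\in[0,1]$ and $W_i=I-y_is_i^T/s_i^Ty_i$, the result is

$$B_{i+1}=\frac{\tilde B_i}{\gamma_i}+\frac{y_iy_i^T}{s_i^Ty_i},\qquad \tilde B_i=(1-\phi_i)\Big(B_i-\frac{B_is_is_i^TB_i}{s_i^TB_is_i}\Big)+\phi_iW_iB_iW_i^T. \tag{1.3}$$

This matrix is positive definite when $s_i^Ty_i>0$, and $H_{i+1}y_i=s_i$. The value $\phi_i=1$ gives the self-scaling DFP update. The value $\phi_i=0$ gives the self-scaling BFGS update,

$$H_{i+1}=\gamma_iW_i^TH_iW_i+\frac{s_is_i^T}{s_i^Ty_i}. \tag{1.4}$$

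The *direct prediction method* always takes $\lambda_i=1$. The *line search method* takes any $\lambda_i>0$ satisfying the Wolfe conditions

$$f(x_{i+1})\le f(x_i)+\beta_1g_i^Ts_i,\qquad g_{i+1}^Ts_i\ge\beta_2g_i^Ts_i, \tag{1.5}$$

with $\lambda_i=1$ whenever that value is acceptable. Here $0<\beta_1<\beta_2<1$ and $\beta_1<1/2$.

Schnabel [13] asked which factors preserve the Q-superlinear convergence proved for the BFGS update by Broyden, Dennis and Moré [4] and by Powell [12]. He showed that $\sum|\gamma_i-1|<\infty$ suffices for the line search method, and that a small enough bound on this sum suffices for direct prediction. Conversely, for a slightly modified update on a quadratic in two variables, he showed that Q-superlinear convergence forces $\gamma_i\to1$ along a subsequence containing at least every second index.

Later work treated other updates and particular rules for $\gamma_i$. Nocedal and Yuan [10] proved global convergence on convex functions for a choice of Oren and Luenberger. They also showed that the step lengths this choice needs for superlinear convergence may fail to approach 1. Al-Baali [1] proved global convergence for a restricted self-scaling class, and Q-superlinear convergence under further restrictions on the factors; see also [2] and the analysis of sized updates in [16]. All the sufficient conditions on the factors that we know of imply $\sum|\gamma_i-1|<\infty$.

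We show that the deciding quantity is the oscillation of the partial products. Put

$$\Gamma_0=1,\qquad \Gamma_i=\gamma_0\cdots\gamma_{i-1},\qquad \Omega=\limsup_{j\to\infty}\ \limsup_{k\to\infty}\Big|\frac{\Gamma_k}{\Gamma_j}-1\Big|. \tag{1.6}$$

We call the products *bounded* if $0<\inf\Gamma_i\le\sup\Gamma_i<\infty$. In that case

$$\Omega=\frac{\limsup\Gamma_i}{\liminf\Gamma_i}-1,$$

and otherwise $\Omega\ge1$. Thus $\Omega=0$ exactly when $\Gamma_i$ has a positive finite limit.

The *Q-factor* of a run converging to $x_*$ is

$$\limsup_{i\to\infty}\frac{\|x_{i+1}-x_*\|_*}{\|x_i-x_*\|_*},\qquad \|v\|_*^2=v^T\nabla^2f(x_*)v.$$

Q-superlinear convergence means that it is zero. A run that reaches $x_*$ stops and is assigned Q-factor zero.

In Section 2 we prove that $\Omega=0$ is sufficient for both methods, under Schnabel's assumptions on $f$ and with $\sup\phi_i<1$ for the line search method. For direct prediction we also prove that the local Q-factor is at most $\Omega$ when $\Omega<1$. In Section 3 we prove, for $n\ge2$ and every prescribed sequence of factors, that the condition is necessary and the bound is attained. The resulting characterization is Theorem 3.2. We then show that, when $\gamma_i\to1$ and the products are bounded, the bound for direct prediction is sharp on each individual $C^3$ function with nonzero third derivative at $x_*$. Section 4 discusses factors computed during the run, and Section 5 summarizes.

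Two examples show how the answer differs from both of Schnabel's conditions. The factors $\gamma_i=\exp\big((-1)^i/\log(i+2)\big)$ preserve Q-superlinear convergence, although $\sum|\gamma_i-1|^p=\infty$ for every $p>0$. The factors defined by $\Gamma_i=\exp\big(\varepsilon\sin\log(i+1)\big)$ do not preserve it for any $\varepsilon>0$, although $\gamma_i-1=O(1/i)$.

## 2. Sufficient conditions for Q-superlinear convergence

We use the two sets of hypotheses in [13].

**Assumption A.** The function $f$ is $C^2$ in a ball $\mathcal N$ about $x_*$, $\nabla f(x_*)=0$, $\nabla^2f(x_*)$ is positive definite, and $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\ell\|x-x_*\|$ in $\mathcal N$.

**Assumption B.** In addition to Assumption A, $f$ is convex on $R^n$ and is $C^2$ in the compact set $D=\{x:f(x)\le f(x_0)\}$.

The methods are affine invariant, so in all proofs we take $x_*=0$, $f(0)=0$ and $\nabla^2f(0)=I$. Norms are Euclidean or spectral. For a symmetric matrix $X$, let $X_+$ be the matrix obtained by replacing its negative eigenvalues with zero. Put

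$$u_i=\frac{s_i}{\|s_i\|},\qquad P_i=I-u_iu_i^T,\qquad \sigma_i=\frac{\|y_i-s_i\|}{\|s_i\|}.$$

For iterates in $\mathcal N$ we have $\sigma_i\le\ell\max\{\|x_i\|,\|x_{i+1}\|\}$ and $\|g_i-x_i\|\le\ell\|x_i\|^2$.

Our starting point is that, for $\sigma_i\le1/2$,

$$\begin{aligned}B_{i+1}&\preceq\gamma_i^{-1}\big(P_iB_iP_i+7\sigma_i\|B_i\|I\big)+u_iu_i^T+7\sigma_iI,\\ H_{i+1}&\preceq\gamma_i\big(P_iH_iP_i+7\sigma_i\|H_i\|I\big)+u_iu_i^T+7\sigma_iI.\end{aligned} \tag{2.1}$$

To see this, drop the index and write $y=\|s\|(u+v)$ with $\|v\|=\sigma$. Then $W=P-Pvu^T/(1+u^Tv)$, so $\|W-P\|\le2\sigma$. Both $yy^T/s^Ty$ and $ss^T/s^Ty$ are within $7\sigma$ of $uu^T$. Moreover,

$$WBW^T-\Big(B-\frac{Bss^TB}{s^TBs}\Big)=(s^TBs)\,ww^T,\qquad w=\frac y{s^Ty}-\frac{Bs}{s^TBs}.$$

Hence $B_{i+1}$ lies between its BFGS and DFP values. The DFP value gives the first inequality, and (1.4) gives the second.

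Schnabel treats each scaling as an error of size $|\gamma_i-1|$. We instead divide it out by passing to $H_i/\Gamma_i$, a substitution used by Spedicato [14] and, for global convergence, by Schnabel. We then measure only the part of the spectrum that lies beyond a threshold. The lemma below can be viewed as a quantitative, one-sided form of Fletcher's observation [6] that, on quadratics, the convex class moves eigenvalues monotonically toward 1.

**Lemma 2.1.** Let $A_j,\dots,A_k$ be positive definite matrices with

$$A_{i+1}\preceq P_iA_iP_i+u_iu_i^T+7\sigma_i(\|A_i\|+1)I\qquad(j\le i<k). \tag{2.2}$$

Then

$$\|A_k\|+\sum_{i=j}^{k-1}u_i^T(A_i-I)_+u_i\le(2+\operatorname{tr}A_j)\exp\Big(7n\sum_{i=j}^{k-1}\sigma_i\Big).$$

*Proof:* Let $\Phi_i=2+\operatorname{tr}(A_i-I)_+$, so that $\Phi_i\ge\|A_i\|+1$. By (2.2),

$$A_{i+1}-I\preceq P_i(A_i-I)_+P_i+7\sigma_i\Phi_iI.$$

If $X\preceq Y$ and $Y\succeq0$, then $\operatorname{tr}X_+\le\operatorname{tr}Y$. Therefore

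$$\Phi_{i+1}+u_i^T(A_i-I)_+u_i\le(1+7n\sigma_i)\Phi_i,$$

and the result follows by induction. ∎

**Lemma 2.2.** Let Assumption A hold, and let $x_j,\dots,x_k\in\mathcal N$ be nonzero iterates of (1.2)–(1.3), with any positive step lengths. Suppose that $4\ell\sum_{i=j}^k\|x_i\|\le1$, that $\|H_j\|,\|B_j\|\le K$, and that $\Gamma_i\le\kappa\Gamma_{i'}$ for all $i,i'\in[j,k]$. Then there is a constant $C=C(n,K,\kappa)$ such that, for $j\le i\le k$, we have $\|H_i\|,\|B_i\|\le C$ and

$$\frac{\|x_i-H_ig_i\|}{\|x_i\|}\le\kappa-1+\delta_i+C\ell\|x_i\|,\qquad \sum_{i=j}^k\delta_i^2\le C. \tag{2.3}$$

Here $\delta_i=\|E_ig_i\|/\|g_i\|$ and $E_i=(H_i-\kappa I)_++(B_i-\kappa I)_+$.

*Proof:* We have $\sum_{i=j}^{k-1}\sigma_i\le1/2$. Let $a$ and $b$ be the least and greatest of $\Gamma_j,\dots,\Gamma_k$. By (2.1), both

$$A_i=\frac a{\Gamma_i}H_i\qquad\text{and}\qquad A_i'=\frac{\Gamma_i}bB_i$$

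satisfy (2.2). Since $b\le\kappa a$, we have $E_i\preceq\kappa(A_i-I)_++\kappa(A_i'-I)_+$. Lemma 2.1 therefore bounds $\|H_i\|$, $\|B_i\|$ and $\sum_{i=j}^{k-1}u_i^TE_iu_i$.

The vector $g_i$ is parallel to $B_iu_i$, and $E_i$ commutes with $B_i$. Hence

$$\delta_i^2\le\|B_i\|^2\|H_i\|^2\|E_i\|\;u_i^TE_iu_i\qquad(i<k).$$

Together with $\delta_k\le\|E_k\|$, this bounds $\sum\delta_i^2$.

Every $h>0$ satisfies $|1-h|\le\kappa-1+(h-\kappa)_++(h^{-1}-\kappa)_+$. Thus $\|(I-H_i)g_i\|\le(\kappa-1+\delta_i)\|g_i\|$. Now use $x_i-H_ig_i=(x_i-g_i)+(I-H_i)g_i$. ∎

Suppose that the products are bounded and $\sum\|x_i\|<\infty$. Given $\kappa>1+\Omega$, the lemma applies for some fixed $j$ and all $k\ge j$, and it gives $\delta_i\to0$. Letting $\kappa$ decrease to $1+\Omega$, we obtain

$$\limsup_{i\to\infty}\frac{\|x_i-H_ig_i\|}{\|x_i\|}\le\Omega. \tag{2.4}$$

It remains to prove that $\sum\|x_i\|<\infty$. We begin with direct prediction, where $H_0$ need not be close to the inverse Hessian. Throughout this section, $\gamma_i$ and $\phi_i$ may be chosen during the run.

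**Theorem 2.3.** Let Assumption A hold, and let $K\ge1$ and $1\le\kappa<2$. There is an integer $M$, and for each $N\ge0$ an $\varepsilon>0$, with the following property. Suppose that

- $\|x_0-x_*\|\le\varepsilon$ and $\|H_0\|,\|B_0\|\le K$;
- $K^{-1}\le\Gamma_i\le K$ for all $i$;
- $\Gamma_i\le\kappa\Gamma_j$ whenever $i,j\ge N$ and $|i-j|\le M$.

Then the direct prediction method is well defined and converges R-linearly to $x_*$, with Q-factor at most $\Omega$.

*Proof:* Suppose that $x_0,\dots,x_k$ have been generated and that $\sum_{i\le k}\|x_i\|\le\varepsilon_1$, where $\varepsilon_1$ is small. Then $s_i^Ty_i>0$ for $i<k$. Lemma 2.2 on $[0,k]$, with $K^2$ in place of $\kappa$, gives $\|H_i\|,\|B_i\|\le K_1$. Hence there is a constant $L\ge1$ with $\|x_{i+1}\|\le L\|x_i\|$ for $i\le k$.

Fix $r\in(\kappa-1,1)$. Apply Lemma 2.2, with $K_1$ and $\kappa$, to any block of at most $M$ consecutive indices in $[N,k]$. For small $\varepsilon_1$, (2.3) shows that at most $J$ indices of the block violate $\|x_{i+1}\|\le r\|x_i\|$. The numbers $\varepsilon_1$, $L$ and $J$ do not depend on $M$, $N$ or $k$.

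Choose $M$ so that $\bar r=r(L/r)^{J/M}<1$. Among the first $i$ steps there are at most $N+J+Ji/M$ violations, so

$$\|x_i\|\le(L/r)^{N+J}\,\bar r^{\,i}\,\|x_0\|\qquad(i\le k+1).$$

For small $\varepsilon$ this gives $\sum_{i\le k+1}\|x_i\|\le\varepsilon_1$, which completes the induction. The bound on the Q-factor is (2.4). ∎

The hypotheses on the factors can be met whenever $\Omega<1$. They can also be met whenever the products are bounded and $\gamma_i\to1$. Theorem 2.2 of [13] is contained in the case $N=0$, $\Omega=0$.

For the line search method we adapt the trace and determinant argument of Powell [12] and of Byrd, Nocedal and Yuan [5]. Related results for scaled updates appear in [1, 10, 13]. Write $b_i=s_i^TB_is_i/s_i^Ty_i$.

**Lemma 2.4.** Let Assumption B hold, let the steps satisfy (1.5), and let $\sup\phi_i<1$. Suppose that $\inf_{j\le k}\Gamma_k/\Gamma_j>0$ and $\sup_i\gamma_i/(1+b_i)<\infty$. Then $x_i\to x_*$ R-linearly.

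*Proof:* The letters $c$ and $C$ denote positive constants that may depend on the run. Put

$$f_i=f(x_i),\qquad \omega_i=1-\frac{f_{i+1}}{f_i}\in(0,1],\qquad z_i=\frac{\|B_is_i\|^2}{s_i^TB_is_i}=\frac{\|g_i\|^2}{g_i^TH_ig_i}.$$

Convexity and the bound on the Hessian in $D$ give $\|y_i\|^2\le Cs_i^Ty_i$. Also $c\|x_i\|^2\le f_i\le\|g_i\|\|x_i\|$, so $\|g_i\|^2\ge cf_i$. The second condition in (1.5) gives $\lambda_i\ge(1-\beta_2)b_i$. The first then gives

$$b_i\le C\omega_iz_i. \tag{2.5}$$

From (1.3),

$$\operatorname{tr}\tilde B_i=\operatorname{tr}B_i-(1-\phi_i)z_i+\phi_i\chi_i,\qquad \chi_i=\frac{b_i\|y_i\|^2-2y_i^TB_is_i}{s_i^Ty_i}.$$

We claim that $\limsup\chi_i/z_i\le0$. If $f_i\not\to0$, then $\omega_i\to0$, and the claim follows from (2.5) and $|\chi_i|\le C(b_i+\sqrt{b_iz_i})$. If $f_i\to0$, then $\sigma_i\to0$, and it follows from

$$\chi_i=-u_i^TB_iu_i+O(\sigma_i\|B_iu_i\|),\qquad \|B_iu_i\|\le z_i.$$

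Thus $\operatorname{tr}\tilde B_i\le\operatorname{tr}B_i-cz_i$ for large $i$.

The weights $\pi_i=\Gamma_i/\max_{j\le i}\Gamma_j$ lie in $[c,1]$ and satisfy $\pi_{i+1}\le\gamma_i\pi_i$. Hence, for large $i$,

$$\pi_{i+1}\operatorname{tr}B_{i+1}\le\pi_i\operatorname{tr}B_i-cz_i+C.$$

It follows that $\operatorname{tr}B_k+\sum_{i<k}z_i\le Ck$ for $k\ge1$. By (2.5), $\gamma_i\le C(1+z_i)$. The inequality of arithmetic and geometric means now shows that $\det B_k$, $\prod_{i<k}z_i$ and $\Gamma_k$ are all at most $C^k$.

Since $B_{i+1}$ dominates its BFGS value, $\det B_{i+1}\ge\gamma_i^{1-n}\det B_i/b_i$. Therefore $\prod_{i<k}b_i\ge c^k$, and (2.5) gives $\prod_{i<k}\omega_i\ge c^k$. Consequently $\sum_{i<k}\omega_i\ge ck$ and $f_k\le e^{-ck}f_0$. ∎

**Theorem 2.5.** Let Assumption B hold, let $H_0$ be positive definite, and let $\sup\phi_i<1$. If $\Gamma_i$ converges to a positive finite limit, then the line search method takes $\lambda_i=1$ for all large $i$ and converges Q-superlinearly to $x_*$.

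*Proof:* Lemma 2.4 applies, so (2.4) shows that $\hat x=x_i-H_ig_i$ is $o(\|x_i\|)$. Put $d=\hat x-x_i$. Then

$$f(\hat x)-f(x_i)=-\big(\tfrac12+o(1)\big)\|x_i\|^2,\qquad g_i^Td=-(1+o(1))\|x_i\|^2,$$

and $\nabla f(\hat x)^Td=o(\|x_i\|^2)$. Since $\beta_1<1/2$ and $\beta_2>0$, the unit step eventually satisfies (1.5), and then $x_{i+1}=\hat x$. ∎

## 3. Necessary conditions for Q-superlinear convergence

In this section the sequences $\gamma_i>0$ and $\phi_i\in[0,1]$ are given in advance.

Both of our constructions rest on one consequence of (1.3). If $s_i$ and $y_i$ lie along an eigenvector of $H_i$, then the update acts as the scalar secant method along that vector and multiplies $H_i$ by $\gamma_i$ on its orthogonal complement. While the iterates stay on a line, the product of the factors therefore accumulates uncorrected across it. We make the iterates turn through a right angle infinitely often, so that each accumulated product affects a step.

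The first construction prescribes gradients along the run and interpolates them afterwards. For other quasi-Newton examples built from a prescribed run, see Yuan [17] and Liu, Li and Wen [8]. The latter also use disjoint smooth bumps.

**Theorem 3.1.** Let $n\ge2$, $\Omega>0$ and $0<\varepsilon<1$. There is an $f\in C^\infty(R^n)$ with $\nabla f(0)=0$, $\nabla^2f(0)=I$ and $\|\nabla^2f-I\|\le\varepsilon$ everywhere, and there are starting pairs $(x_0,H_0)$ tending to $(0,I)$, from each of which the direct prediction method converges to $0$ with Q-factor at least $\Omega$.

For any admissible $\beta_1,\beta_2$, the same statement holds for suitable runs of the line search method, with $\min\{\Omega,\beta_2\}$ in place of $\Omega$.

*Proof:* It suffices to treat $n=2$. Further variables can be given a separable quadratic term and started at zero.

*Switching times.* There are indices $0=k_0<k_1<\cdots$ with $k_{r+1}-k_r\ge4$ such that

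$$\mu_r=\Gamma_{k_r}/\Gamma_{k_{r-1}}\ne1,\qquad \limsup|\mu_r-1|\ge\Omega.$$

Indeed, let $k'$ be the last index chosen, and let $0<q<\Omega$. Pick $j\ge k'+4$ and $k\ge j+4$ with $|\Gamma_k/\Gamma_j-1|>q$. Append $j$ and $k$ if $\Gamma_j\ne\Gamma_{k'}$, and only $k$ otherwise. Repeat with $q$ increasing to $\Omega$.

*Requirements on a run.* For $\nu\ge1$, let $\mathcal C_\nu$ be the set of nonzero points whose polar angle, modulo $\pi/2$, lies in $(1/(\nu+1),1/\nu)$. These open cones are disjoint. We construct one run in each cone, with gradients $g_i=x_i+p_i$.

At each switching time $j=k_r$ we shall have $p_j=0$ and $H_jx_j=h_jx_j$ with $h_j\ne1$. Let $h_j'$ be the other eigenvalue of $H_j$. We start with $x_0\in\mathcal C_\nu$, $\|x_0\|=1/\nu$, $h_0=1+1/\nu$ and $h_0'=1$.

All step lengths are 1, with one exception. In the line search version, at a switching time with $h_j\notin[1-\beta_2,\,2(1-\beta_1)]$, we take $\lambda_j=(1-\beta_2)/h_j$.

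At a switching time, regard the nonzero points $x_j$, $x_{j+1}=(1-\lambda_jh_j)x_j$ and $(1-h_j)x_j$ as one *group*. Every other iterate forms a group by itself. Fix a small $\vartheta\in(0,1/10]$. We impose two requirements.

1. Every norm in a group is at most $\vartheta$ times every norm in the preceding group.
2. If $i$ is not a switching time, then $\|p_i\|\le\vartheta(\rho_i/2)^{i+\nu}$. The radius $0<\rho_i\le\min\{1,\|x_i\|/3\}$ is chosen before $p_i$, so that the closed ball $U_i$ of that radius about $x_i$ lies in $\mathcal C_\nu$ and contains no other point of its group.

The balls are then disjoint, and each contains no point of any group except its center. In particular $\|p_{i+1}-p_i\|<\|s_i\|$, so $s_i^Ty_i>0$.

*Following a line.* Suppose the run has reached $j=k_r$, and put $k=k_{r+1}$. Take $p_i=-\eta_ix_i$ for $j\le i\le k-2$, with

$$\eta_j=0,\qquad \eta_{j+1}>\cdots>\eta_{k-3}>\eta_{k-2}=0,$$

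each chosen in turn small enough for requirement 2. Then $x_j,\dots,x_{k-1}$ lie on one line through $0$. Their coordinates on it obey the secant formula

$$t_{i+1}=\frac{t_{i-1}t_i(\eta_{i-1}-\eta_i)}{(1-\eta_i)t_i-(1-\eta_{i-1})t_{i-1}}\ne0\qquad(j<i\le k-2).$$

Requirement 1 holds for $x_{j+2}$ if $\eta_{j+1}$ is small enough. It holds for the later points because $0\le\eta_i\le\vartheta/6$.

*Turning.* Treat $p=p_{k-1}$ as a small variable vector, so that $y_{k-2}=s_{k-2}+p$. We have $x_{k-1}=\xi s_{k-2}$, where $\xi\ne1$ because $x_{k-2}\ne0$. The secant equation gives

$$x_k=x_{k-1}-H_{k-1}(p)(x_{k-1}+p)=(\xi-1)H_{k-1}(p)\,p.$$

By the inverse function theorem, we may use $z=x_k$ as the variable in place of $p$.

With $p_k=0$, the matrix $H_k(z)$ is continuous near $z=0$. At $z=0$ its eigenvalues are $1$ along the line and $h_j'\mu_{r+1}$ across it. We assume inductively that $h_j'$ is so close to 1 that $h=h_j'\mu_{r+1}$ satisfies

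$$|h-\mu_{r+1}|<\min\{|\mu_{r+1}-1|,\ 1/(r+1)\}. \tag{3.1}$$

This eigenvalue is then simple. It continues to an eigenvalue of $H_k(z)$ with a continuous unit eigenvector $v(z)$, where $v(0)$ is perpendicular to the line.

For every small $\rho>0$, Brouwer's theorem on the disc $\|z\|\le\rho$ gives a solution of $z=\rho v(z)$. We take it as $x_k$. If $\rho$ is small enough, then $x_k\in\mathcal C_\nu$, both requirements hold, $h_k$ satisfies (3.1), and $h_k'$ is as close to 1 as the next stage needs. This completes the induction.

*Interpolation.* Let $\psi$ be a smooth function, supported in the unit disc and equal to 1 near $0$. Summing over the balls of all the runs, define

$$f(x)=\tfrac12\|x\|^2+\sum_{\nu,i}\psi\Big(\frac{x-x_i}{\rho_i}\Big)\,p_i^T(x-x_i).$$

The derivatives of order $d$ of a term are bounded by $C_d\vartheta\,2^{-i-\nu}\rho_i^{\,i+\nu+1-d}$. For each $d$, the last exponent is negative for only finitely many terms. The series therefore converges uniformly with all its derivatives.

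Each term vanishes near $0$, so for small $\vartheta$ the function has the stated properties. Along every run, $f(x_i)=\frac12\|x_i\|^2$ and $\nabla f(x_i)=g_i$.

*Step lengths and rate.* If $i$ is not a switching time, then $\|x_{i+1}\|\le\vartheta\|x_i\|$. Also $\|p_i\|\le\vartheta\|x_i\|$ for every $i$. For small $\vartheta$ the unit step then satisfies (1.5), as in the proof of Theorem 2.5.

At a switching time $j$, conditions (1.5) read

$$\lambda_jh_j\le2(1-\beta_1),\qquad (1-\eta_{j+1})(1-\lambda_jh_j)\le\beta_2.$$

They hold in the line search version. When $\lambda_j\ne1$, the trial point $(1-h_j)x_j$ lies outside all the balls. There $f$ and $\nabla f$ agree with the quadratic, so the unit step is indeed rejected.

Each run converges to $0$ by requirement 1. Its error ratio at $k_r$ is $|1-h_{k_r}|$ after a unit step and $\beta_2$ otherwise. The theorem follows from (3.1). ∎

We can now state the characterization.

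**Theorem 3.2.** Let $n\ge2$, and let the sequences $\gamma_i>0$ and $\phi_i\in[0,1]$ be given. The following are equivalent.

(a) The product $\prod_{i=0}^\infty\gamma_i$ converges to a positive finite limit.

(b) For every $f$ satisfying Assumption A, the direct prediction method converges Q-superlinearly to $x_*$ from all $(x_0,H_0)$ in some neighborhood of $(x_*,\nabla^2f(x_*)^{-1})$.

If $\sup\phi_i<1$, then for each admissible pair $\beta_1,\beta_2$ they are also equivalent to the following.

(c) For all $f$ and $x_0$ satisfying Assumption B and all positive definite $H_0$, every run of the line search method converges Q-superlinearly to $x_*$.

Moreover, (b) holds with "with Q-factor less than 1" in place of "Q-superlinearly" if and only if $\Omega<1$. In that case the largest local Q-factor over these functions is exactly $\Omega$.

*Proof:* Condition (a) says that $\Omega=0$. Theorems 2.3 and 2.5 give the sufficiency statements and the upper bound. The functions of Theorem 3.1 satisfy both assumptions, and they give the converses and the lower bound. ∎

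The function in Theorem 3.1 is built to suit the factors. We next show that this is unnecessary when $\gamma_i\to1$ and the products are bounded, which is the central case left open in [13]. The cubic term of a given function can do the work of the vectors $p_i$.

We use the Poincaré–Miranda theorem [9]: a continuous map $F:[-1,1]^d\to R^d$ has a zero if, for each $l$, the component $F_l$ is positive on one of the faces $\zeta_l=\pm1$ and negative on the other. Obtaining a true orbit from sign conditions along an approximate one is a standard device in dynamics; see [18].

**Theorem 3.3.** Let $n\ge2$. Let $f$ satisfy Assumption A and be $C^3$ near $x_*$, with third derivative $T\ne0$ at $x_*$. Suppose that $\gamma_i\to1$, that the products are bounded, and that $0<q<\Omega$. Then there are a positive definite $H_0$ and points $x_0$ arbitrarily near $x_*$ from which the direct prediction method converges to $x_*$ with Q-factor in $(q,\Omega]$.

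*Proof:* The upper bound is Theorem 2.3. For the lower bound, choose an orthonormal basis $a_1,\dots,a_n$ with

$$c_m=\tfrac12T[a_m,a_m,a_m]>0\qquad(m=1,2).$$

This is possible because $c_1$ and $c_2$ are nonzero analytic functions on the connected group $SO(n)$. Both are therefore nonzero at some basis, and we may then change the signs of $a_1$ and $a_2$.

*Step 1: switching times.* Choose $\liminf\Gamma_i<\alpha<\alpha'<\limsup\Gamma_i$ with $\alpha'/\alpha>1+q$. Call $i$ *high* if $\Gamma_i-2^{-i}\ge\alpha'$, and *low* if $\Gamma_i+2^{-i}\le\alpha$. Listed in order, the high and low indices form alternating finite blocks.

Let $k_0=0$, and let $k_1<k_2<\cdots$ be the last members of successive blocks, beginning with a high block. Since $\gamma_i\to1$, we can begin so late that $k_{r+1}-k_r\ge4$ for all $r\ge0$. For $r\ge1$, no index in $(k_r,k_{r+1}]$ has the type of $k_r$. Hence

$$(-1)^r(\Gamma_i-\Gamma_{k_r})\ge2^{-k_r-1}\qquad(k_r<i\le k_{r+1}). \tag{3.2}$$

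For $k_r\le i<k_{r+1}$, put $m(i)=1$ if $r$ is even and $m(i)=2$ if $r$ is odd. Call step $i$ *opening* if $i=k_r$, *closing* if $i=k_{r+1}-1$, and *middle* otherwise.

Let $H_0=\sum_l\bar h_{0,l}a_la_l^T$, where

$$0<\bar h_{0,1}<1,\qquad \sup_j\Gamma_j^{-1}<\bar h_{0,2}<\cdots<\bar h_{0,n}.$$

Define model eigenvalues by $\bar h_{i+1,m(i)}=1$ and $\bar h_{i+1,l}=\gamma_i\bar h_{i,l}$ for $l\ne m(i)$.

Let $k_r<i\le k_{r+1}$, $m=m(k_r)$ and $m'=3-m$. Then $\bar h_{i,m}=1$, while $\bar h_{i,m'}$ equals $\Gamma_i/\Gamma_{k_r}$ for $r\ge1$ and $\bar h_{0,2}\Gamma_i$ for $r=0$. By (3.2), there is a $c>0$ with

$$(-1)^r(\bar h_{i,m'}-1)\ge c\,2^{-k_r}. \tag{3.3}$$

All other gaps between model eigenvalues are bounded below by a positive constant. At switching times, so is this one. The model eigenvalues lie in a compact subset of $(0,\infty)$.

*Step 2: approximate runs.* Fix a small $t_0>0$ and put $t_{-1}=\sqrt{t_0}$. Take parameters $\zeta_{i,l}\in[-1,1]$ for $i\ge0$ and $l\ne m(i)$.

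Suppose that $t_{i-1}$, $t_i$ and $H_i$ have been defined, and that $H_i$ has eigenvalues $h_{i,l}$ and orthonormal eigenvectors $e_{i,l}$. Initially $e_{0,l}=a_l$. Put $\tau_i=|t_{i-1}|$ and

$$x_i=t_i\Big(e_{i,m(i)}+\sum_{l\ne m(i)}\theta_{i,l}e_{i,l}\Big),\qquad \theta_{i,l}=\zeta_{i,l}\,\tau_i^{3/5}.$$

There is one exception. At a closing step, for $l=m(i+1)$, we put

$$\theta_{i,l}=\pm\,\tau_i^{\,1/2+\zeta_{i,l}/10},$$

with a sign to be fixed in Step 4. In every case $|\theta_{i,l}|\le\tau_i^{2/5}$.

Perform one true step and update from $(x_i,H_i)$. Call the results $\hat x_{i+1}$ and $H_{i+1}$, and set

$$X_{i,l}=e_{i+1,l}^T\hat x_{i+1},\qquad t_{i+1}=X_{i,m(i+1)}.$$

The sequence is a true run exactly when all the residuals

$$R_{i,l}=X_{i,l}-t_{i+1}\theta_{i+1,l}\qquad(l\ne m(i+1))$$

vanish.

*Step 3: estimates.* The symbols $O$ and $o$ refer to $t_0\to0$ and are uniform in $i$ and $\zeta$. We prove the following by induction.

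- (I) $\tau_i=O(2^{-20i}\sqrt{t_0})$ and $0<|t_i|=O(\tau_i)$. Unless step $i-1$ is opening, $|t_i|=o(\tau_i)$.
- (II) $e_{i,l}=a_l+o(1)$ and $h_{i,l}=\bar h_{i,l}+o(1)$. For $l\le2$ and $k_r<i\le k_{r+1}$, the eigenvalue error is $o(2^{-k_r})$.
- (III) Unless step $i$ is opening, $1-h_{i,m(i)}=c_{m(i)}(t_{i-1}+t_i)+o(\tau_i)$.

They hold for $i=0$. Assume them up to $i$. We drop the index $i$, write $m=m(i)$ and $m'=3-m$, and mark the new eigenpairs with $+$. Let $\hat x=\hat x_{i+1}$, $s=\hat x-x$ and $y=\nabla f(\hat x)-\nabla f(x)$. Let $\Delta$ be a sufficiently small fixed multiple of $2^{-i}$. By (I),

$$\tau^{1/5}=o(\Delta^2).$$

Both $s/t$ and $y/t$ equal $-h_me_m+O(\tau^{2/5})$. The update is smooth and homogeneous of degree zero in $(s,y)$, so

$$H_{i+1}=e_me_m^T+\gamma_i\sum_{l\ne m}h_le_le_l^T+O(\tau^{2/5}).$$

By (3.3) and (II), the eigenvalues of the leading matrix are at least $\Delta$ apart. The new eigenvalues are therefore simple, and the eigenpairs can be labeled so that

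$$h_m^+=1+O(\tau^{2/5}),\qquad h_l^+=\gamma_ih_l+O(\tau^{2/5})\quad(l\ne m),$$

and $e_l^+=e_l+O(\tau^{2/5}/\Delta)$ for every $l$.

These errors have sum $o(1)$ over all steps, and products of consecutive factors are bounded. For $r\ge1$, eigenvalues 1 and 2 are each reset at step $k_r-1$ or $k_r$, and $\sum_{j\ge k_r-1}\tau_j^{2/5}=o(2^{-k_r})$. This proves (II) at $i+1$.

The secant equation gives

$$(1-h_l^+)\,e_l^{+T}s=h_l^+\,e_l^{+T}(y-s). \tag{3.4}$$

Since $y-s=O(t^2)$, it follows that $e_l^{+T}s=O(t^2/\Delta)$ for $l\ne m$. Since $s=-Hx+O(t^2)$, we also have

$$\hat x=t\sum_{l\ne m}\Big(1-\frac{h_l}{h_m}\Big)\theta_le_l+\Big(1-\frac1{h_m}\Big)s+O(t^2).$$

Take the inner product with $e_l^+$ and divide by $t$. The error is $O(\tau^{4/5}/\Delta)$, so

$$X_l/t=(1-h_l/h_m)\,\theta_l+o(\Delta\tau^{3/5})\qquad(l\ne m). \tag{3.5}$$

At an opening step we need only $X_m/t=1-h_m+o(1)$. At the other steps, (III) and $\nabla f(x)=x+\frac12T[x,x]+o(t^2)$ give

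$$e_m^T\hat x/t=c_mt_{i-1}+o(\tau),\qquad e_l^T\hat x/t=(1-h_l)\theta_l+O(\tau)\quad(l\ne m).$$

In particular $\hat x/t=O(\tau^{2/5})$. With $\xi=-e_m^{+T}s/t=1+o(1)$, we have

$$\xi e_m^+=-s/t+O(\tau/\Delta)=h_me_m+\sum_{l\ne m}h_l\theta_le_l+O(\tau/\Delta).$$

Taking the inner product with $\hat x/t$, we find that at middle and closing steps

$$\xi X_m/t=c_mt_{i-1}+\sum_{l\ne m}h_l(1-h_l)\theta_l^2+o(\tau). \tag{3.6}$$

Every term of the sum is $O(\tau^{6/5})$, except the term $l=m'$ at a closing step. Altogether,

$$\frac{t_{i+1}}{t_i}=(1+o(1))\times\begin{cases}1-h_m&\text{at an opening step},\\ c_mt_{i-1}&\text{at a middle step},\\ (1-h_{m'}/h_m)\,\theta_{m'}&\text{at a closing step}.\end{cases} \tag{3.7}$$

These ratios are nonzero. The first is bounded in terms of the model eigenvalues, and the other two are $o(1)$. Opening steps are never adjacent, so (I) persists, with fixed constants, when $t_0$ is small.

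Finally, $y-s=\frac12T[x+\hat x,s]+o(t^2)$. If step $i$ is not closing, then

$$x+\hat x=(t_i+t_{i+1})a_m+o(|t|),\qquad s=-h_mt\,(a_m+o(1)).$$

Equation (3.4) with $l=m$ now gives (III) at $i+1$.

This completes the induction. Because the eigenvalues are simple, each quantity is a continuous function of finitely many parameters.

*Step 4: signs.* Let $\varsigma$ be the sign of $t_{k_r}$. At step $k_r$, the number $1-h_m$ has sign $(-1)^r$. By (3.7), the signs of $t_{k_r},\dots,t_{k_{r+1}-1}$ therefore repeat the pattern

$$\varsigma,\quad(-1)^r\varsigma,\quad(-1)^r$$

with period three. Take $\varsigma=(-1)^r$ if $3$ divides $k_{r+1}-k_r-2$, and $\varsigma=1$ otherwise. For $r=0$ this agrees with $t_0>0$. For $r\ge1$ it is arranged by the free sign at the preceding closing step. All signs are then independent of $\zeta$, and

$$\operatorname{sign}t_{k_{r+1}-2}=(-1)^r. \tag{3.8}$$

*Step 5: a true run.* At middle and closing steps, (I) and (3.7) give $t_{i+1}\theta_{i+1,l}/t_i=o(\tau_i)$. For a closing step, this uses $|\theta_{i+1,l}|\le|t_i|^{3/5}=o(\tau_i^{3/5})$. At an opening step the same quantity is $O(|t_i|^{3/5})=o(\tau_i^{3/5})$, and the eigenvalue gaps are bounded below by a constant.

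Hence, for $l\notin\{m(i),m(i+1)\}$, the first term of (3.5) dominates $R_{i,l}/t_i$ on the faces $\zeta_{i,l}=\pm1$. So $R_{i,l}$ has opposite signs on these faces.

The only other residual is $R_{i,m}$ at a closing step $i=k_{r+1}-1$. We pair it with $\zeta_{i,m'}$. By (3.6),

$$\xi R_{i,m}/t_i=c_mt_{i-1}+h_{m'}(1-h_{m'})\theta_{m'}^2+o(\tau).$$

When $\zeta_{i,m'}=1$, we have $\theta_{m'}^2=\tau^{6/5}$, and the right side has sign $(-1)^r$ by (3.8). When $\zeta_{i,m'}=-1$, we have $\theta_{m'}^2=\tau^{4/5}$, and it has sign $-(-1)^r$ by (3.3) and (II).

For each $N$, set the parameters with $i>N$ to zero. The Poincaré–Miranda theorem then makes all residuals with $i\le N$ vanish. The product of the parameter intervals is compact, so a single $\zeta$ makes all the residuals vanish.

This gives a true run with $\|x_i\|=(1+o(1))|t_i|$. For odd $r\ge3$, (3.7) shows that its error ratio at $k_r$ is

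$$\Gamma_{k_r}/\Gamma_{k_{r-1}}-1+o(1)\ \ge\ \alpha'/\alpha-1+o(1).$$

Its Q-factor therefore exceeds $q$ for every sufficiently small $t_0$. ∎

The proof also shows that $H_0$ can be taken close to $\nabla^2f(x_*)^{-1}$ when all the $\Gamma_i$ are close to 1.

## 4. Relation of the analysis to scaling rules in use

The results of Section 2 allow factors computed during the run. Any rule can therefore be safeguarded by moving each proposed $\Gamma_{i+1}$ to the nearest point of $[(1+\varepsilon_i)^{-1},1+\varepsilon_i]$, where $\varepsilon_i\to0$ as slowly as desired. Theorem 2.5 then applies, even if $\sum|\gamma_i-1|$ is infinite.

The choice analyzed by Nocedal and Yuan [10] is $\gamma_i=b_i$. Recent software [3], following Al-Baali's approach, uses the truncated rule $\gamma_i=\max\{1,b_i\}$ with the BFGS update. This rule is already described in the literature as superlinearly convergent [15]. We have not seen a proof that its factors automatically satisfy a summability condition, so we record that this follows from Lemma 2.1. The result covers any value in the interval of Oren and Luenberger, whose upper end is $b_i$, once values below 1 are replaced by 1.

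**Theorem 4.1.** Let Assumption B hold, let $H_0$ be positive definite, and let $\sup\phi_i<1$. If the line search method uses $1\le\gamma_i\le\max\{1,b_i\}$, then $\sum(\gamma_i-1)<\infty$ and the convergence is Q-superlinear.

*Proof:* Lemma 2.4 applies, so $\sum\sigma_i<\infty$. Since $\gamma_i\ge1$, (2.1) shows that $A_i=B_i$ satisfies (2.2) for large $i$. By Lemma 2.1, $\|B_i\|$ is bounded and $\sum u_i^T(B_i-I)_+u_i<\infty$. For large $i$ we have $b_i\le(1+2\sigma_i)u_i^TB_iu_i$, and so

$$0\le\gamma_i-1\le u_i^T(B_i-I)_+u_i+2\sigma_i\|B_i\|.$$

The right side is summable, and Theorem 2.5 completes the proof. ∎

## 5. Summary and concluding remarks

In two or more variables, a prescribed sequence of scaling factors preserves the classical Q-superlinear convergence theorems exactly when its product converges to a positive finite limit. Absolute convergence of the product is not needed, and $\gamma_i\to1$ is not enough. For direct prediction, $\Omega$ is the exact worst local Q-factor whenever $\Omega<1$. When $\gamma_i\to1$ and the products are bounded, $\Omega$ is the supremum of the local Q-factors, over the starting data, on each $C^3$ function of the class with $T\ne0$.

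The necessity statements concern guarantees over starting data. They do not say that the product converges along every Q-superlinear run; the criterion for a single run remains that of Dennis and Moré [7]. For the same reason they do not decide the behavior of every rule that computes $\gamma_i$ from the run. We have not treated singular minimizers.

## References

[1] M. Al-Baali, "Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions", *Computational Optimization and Applications* 9 (1998) 191–203.

[2] M. Al-Baali and H. Khalfan, "A combined class of self-scaling and modified quasi-Newton methods", *Computational Optimization and Applications* 52 (2012) 393–408.

[3] I. Bioli and M. Mendibe Abarrategi, "ssbroyden-optimistix: A package for the self-scaled Broyden family of quasi-Newton methods in JAX, for scientific machine learning", arXiv:2603.10599 (2026).

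[4] C. G. Broyden, J. E. Dennis and J. J. Moré, "On the local and superlinear convergence of quasi-Newton methods", *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223–246.

[5] R. H. Byrd, J. Nocedal and Y. Yuan, "Global convergence of a class of quasi-Newton methods on convex problems", *SIAM Journal on Numerical Analysis* 24 (1987) 1171–1190.

[6] R. Fletcher, "A new approach to variable metric algorithms", *Computer Journal* 13 (1970) 317–322.

[7] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", *Mathematics of Computation* 28 (1974) 549–560.

[8] B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596 (2026).

[9] C. Miranda, "Un'osservazione su un teorema di Brouwer", *Bollettino dell'Unione Matematica Italiana* (2) 3 (1940) 5–7.

[10] J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method", *Mathematical Programming* 61 (1993) 19–37.

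[11] S. S. Oren and D. G. Luenberger, "Self-scaling variable metric (SSVM) algorithms I: criteria and sufficient conditions for scaling a class of algorithms", *Management Science* 20 (1974) 845–862.

[12] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", in: R. W. Cottle and C. E. Lemke, eds., *Nonlinear Programming*, SIAM-AMS Proceedings IX (1976).

[13] R. B. Schnabel, "On the Q-superlinear convergence of self-scaling quasi-Newton methods", report CU-CS-144-78, Department of Computer Science, University of Colorado, Boulder (1978).

[14] E. Spedicato, "Computational experience with quasi-Newton algorithms for minimization problems of moderately large size", report CISE-N-175, Segrate (1975).

[15] G. Wang, M. Toftrup, S. Loeschcke, Y. Wang and A. Anandkumar, "SS-ESOAP: Self-scaled adaptive preconditioning for physics-informed learning", arXiv:2608.29448 (2026).

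[16] H. Yabe, H. J. Martínez and R. A. Tapia, "On sizing and shifting the BFGS update within the sized-Broyden family of secant updates", *SIAM Journal on Optimization* 15 (2004) 139–160.

[17] Y. Yuan, "On the least Q-order of convergence of variable metric algorithms", *IMA Journal of Numerical Analysis* 4 (1984) 233–239.

[18] P. Zgliczyński and M. Gidea, "Covering relations for multidimensional dynamical systems", *Journal of Differential Equations* 202 (2004) 32–58.
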